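\documentclass[aps,pre,onecolumn,11pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\large\bf Minimum Relative Entropy Distributions Obey an $H$-Theorem\\ in Steep Convex Potentials of Decreasing Anharmonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Raising the mean of a minimum relative entropy distribution tilts the prior exponentially, as natural selection does to a distribution of fitness. We ask when the entropy of the standardized distribution grows along this flow. For priors $e^{-V/T}$ with $V\in C^3$, $V''>0$ and no hard walls, we prove that it is nondecreasing at every temperature $T$ if and only if the anharmonicity $|V'''|/(V'')^{3/2}$ is nonincreasing. It is then a strict Lyapunov function, except at Gaussian and gamma fixed points. For confining $C^3$ potentials that grow at least like $x^\alpha$ with $\alpha>1$, convex or not, the same conditions near $+\infty$ are necessary and sufficient for monotonicity beyond a threshold force independent of $T\le1$. Finally, for convex potentials as above with $V''$ nondecreasing, the $H$-theorem extends to sums of independent, non-identical loci, to Gaussian mutation and to mating in the infinitesimal model.
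\end{abstract}
\maketitle

\section{Introduction}

Jaynes' principle \cite{Jaynes} selects, among the densities compatible with given constraints, the one that minimizes the relative entropy $D(p\Vert q)=\int p\ln(p/q)$ to a prior $q$. When the constraint fixes the mean, this leads to the exponential tilts $p_\lambda(x)\propto e^{\lambda x}q(x)$. They solve
\begin{equation}\label{flow}
\partial_\lambda p_\lambda(x)=(x-\mu_\lambda)\,p_\lambda(x),
\end{equation}
where $\mu_\lambda$ is the mean. With $x$ read as fitness and $\lambda$ as time, \eqref{flow} is the equation of natural selection, whose analogy with the second law of thermodynamics goes back to Fisher \cite{Fisher}.

Smerlak \cite{Smerlak} proposed a precise form of this analogy. For a density $p$ with mean $\mu$, variance $\sigma^2$ and entropy $S(p)=-\int p\ln p$, let $g(x)=\sigma p(\mu+\sigma x)$ be the standardized density, let $\phi$ be the standard Gaussian, and put
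\begin{equation}
H(p)\equiv D(g\Vert\phi)=S(\phi)-S(g)=\tfrac12\ln(2\pi e\sigma^2)-S(p).
\end{equation}
He argued that for thin-tailed priors $H(p_\lambda)$ tends to zero and is eventually decreasing. He also observed that it need not decrease at all times, and he asked for an explanation of the dissipative character of the standardized flow, such as a Lyapunov function.

The convergence question is well understood. Sufficient conditions for asymptotic normality appear in \cite{FY,BKR93}. Balkema, Kl\"uppelberg and Resnick showed that the only limit laws are Gaussian and gamma, up to reflection, and described their domains of attraction \cite{BKR99,BKR03}; see \cite{SY} for the evolutionary reading. These results do not address monotonicity. The central limit theorem was in the same position until Artstein, Ball, Barthe and Naor proved that entropy increases at every step \cite{ABBN}.

In this paper we prove a monotonicity theorem for the flow \eqref{flow}, together with its converse. We find exactly which smooth, steep, convex potentials make $H$ decrease at all times and all temperatures. Without convexity, but under a growth condition, we find exactly which smooth potentials make it decrease at late times, uniformly in $T\le1$. We then exhibit a class of populations in which $H$ decreases under selection, Gaussian mutation and mating together. The mechanism is a formula for the entropy production: \eqref{flow} transports mass with a velocity field $\tau$, and $dH/d\lambda=\Cov(\tau,\tau')/\sigma^2$.

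The nearest earlier results we know are of two kinds. The Griffiths--Hurst--Sherman (GHS) inequality controls the sign of the third cumulant of a tilted law through convexity of $V'$ \cite{EMN,EN}. Our criterion has a similar form, one derivative higher. For sums of identically distributed gamma variables with nonnegative weights, fixed variance and total shape at least one, entropy is maximal at equal weights \cite{BNZ,CST}. For shapes larger than one, this compares the two ends of one of the monotone trajectories of Theorem~\ref{sums}. Iwasa's evolutionary $H$-theorem \cite{Iwasa} concerns a different quantity, the relative entropy of a Markov process to its stationary state.

\section{Main results}

Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense. For a potential $V$, a force $F$ and a temperature $T>0$, write
\begin{equation}
p_{F,T}(x)\propto\exp\frac{Fx-V(x)}{T}.
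\end{equation}
At fixed $T$ this is an orbit of \eqref{flow}, with $\lambda=F/T$. Wherever $V''>0$, define the \emph{width} and the \emph{anharmonicity}\footnote{This ratio is the one that defines self-concordance in convex optimization \cite{NN}.}
\begin{equation}
w\equiv(V'')^{-1/2},\qquad A\equiv\frac{|V'''|}{(V'')^{3/2}}=2|w'|.
\end{equation}
A \emph{steep convex potential} is a function $V\in C^3(I)$ on an interval $I=(a,b)$, possibly unbounded, such that $V''>0$ and $|V'|\to\infty$ at each finite endpoint. The last condition excludes hard walls. The density $p_{F,T}$ is then defined for all $F\in V'(I)$, and vanishes outside $I$.

\begin{theorem}\label{exact}
For a steep convex potential $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is decreasing on $I$.
\item[(ii)] For every $T>0$, the function $F\mapsto H(p_{F,T})$ is decreasing on $V'(I)$.
\item[(iii)] This function is decreasing for a sequence of temperatures tending to zero.
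\end{enumerate}
When they hold, $\partial_FH(p_{F,T})<0$ for all $F$ and $T$, unless $A$ is constant.
\end{theorem}

If $A$ is constant then $w$ is affine. In that case $p_{F,T}$ is Gaussian or, up to reflection and translation, gamma with shape $1+4/(TA^2)$. These are fixed points of the standardized flow.

\begin{theorem}\label{late}
Let $V\in C^3(\R)$ satisfy $V(x)\ge c|x|-C$ for $x\le0$ and $V(x)\ge cx^\alpha-C$ for $x\ge0$, where $c,C>0$ and $\alpha>1$. The following are equivalent.
\begin{enumerate}
\item[(i)] On some half-line $[x_0,\infty)$ we have $V''>0$ and $A$ is decreasing.
\item[(ii)] There is $F_0>0$ such that, for every $T\in(0,1]$, the function $F\mapsto H(p_{F,T})$ is decreasing on $[F_0,\infty)$.
\end{enumerate}
\end{theorem}

A steep convex potential with decreasing $A$ is of one of two types, because $w'$ stays zero once it vanishes.
\begin{itemize}
\item It is \emph{softening} if $w$ is increasing and concave. Steepness then forces $b=\infty$. Examples on $(0,\infty)$ are $x\ln x$ and $x^\alpha-k\ln x$ with $1\le\alpha\le2$, $k>0$. The latter include the Rayleigh and Maxwell laws and the Weibull laws of exponent in $(1,2]$.
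\item It is \emph{stiffening} if $w$ is decreasing and convex. Then $a=-\infty$ and $V'(b-)=\infty$. If $b<\infty$, then $w\le C(b-x)$ near $b$, so $V(b-)=\infty$. Examples are $x^2$ and $e^x$ on $\R$, and $-k\ln|x|$ and $|x|^{-k}$ on $(-\infty,0)$ with $k>0$.
\end{itemize}
Each type is preserved by $V\mapsto(V-Fx)/T$ and by increasing affine changes of $x$. Let $\mathcal K$ be the set of all finite convolutions $e^{-U_1}*\dots*e^{-U_n}$ of probability densities with stiffening potentials $U_i$, which need not be equal.

\begin{theorem}\label{sums}
If $q\in\mathcal K$, then $p_\lambda\in\mathcal K$ for all $\lambda\ge0$, and $H(p_\lambda)$ is decreasing on $[0,\infty)$.
\end{theorem}

An elementary example shows that some restriction on the prior is unavoidable. If $q\propto\phi\,e^{-h}$, then $p_\lambda(x+\lambda)\propto\phi(x)e^{-h(x+\lambda)}$, so the flow merely translates $h$. For $h=\frac12\cos x$ the prior is log-concave and $-\ln\int_x^\infty q\sim x^2/2$, yet $g_\lambda$ is periodic and never Gaussian. Hence the tail hypothesis of \cite{Smerlak} does not by itself imply convergence. For smooth, compactly supported $h\ne0$, we have $g_\lambda\to\phi$ as $\lambda\to+\infty$ and also as $\lambda\to-\infty$. A Lyapunov function that is continuous at $\phi$ (for convergence in relative entropy, say) is therefore constant on this orbit. So no such function can be strict on all the log-concave priors attracted to the Gaussian.

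\section{Representation as transport}

Let $\Pi(p)$ be the \emph{entropy production} at $p$, that is, the value of $-dH/d\lambda$ when the flow passes through $p$. Let $X$ have density $p$ and third cumulant $\kappa_3$. By \eqref{flow},
\begin{equation}\label{Pi}
\Pi(p)=\Cov\big(X,-\ln p(X)\big)-\frac{\kappa_3}{2\sigma^2}.
\end{equation}
Differentiation under the integral is allowed, because every density considered below is bounded by some $Ce^{-c|x|}$.

In this section $p=e^{-U}$ is a probability density on $I=(a,b)$ with $U$ softening or stiffening. We write $u=U'$ and $w=(U'')^{-1/2}$. Equation \eqref{flow} is the continuity equation $\partial_\lambda p+\partial_x(\tau p)=0$ for the positive velocity field
\begin{equation}
\tau(x)\equiv\frac1{p(x)}\int_x^b(y-\mu)p(y)\,dy=\frac1{p(x)}\int_a^x(\mu-y)p(y)\,dy.
\end{equation}
This is the Stein kernel of $p$ \cite{Stein,Saumard}. The product $\tau p$ vanishes at both ends of $I$, and
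\begin{equation}\label{stein}
\tau'=u\tau+\mu-x,\qquad \Cov\big(X,f(X)\big)=\E[\tau(X)f'(X)].
\end{equation}
The second identity follows from Tonelli's theorem when $f\in C^1\cap L^2(p)$ is monotone. It therefore holds for linear combinations of such functions, which include $U$ and all $f$ with polynomially bounded derivative. Comparing $U$ with its tangent at $x$ gives
\begin{equation}\label{tail}
\tau(x)\le\frac{x-\mu}{u(x)}+\frac1{u(x)^2}\qquad\text{whenever }(x-\mu)u(x)>0.
\end{equation}

The key fact is that the velocity inherits the shape of the width. The proof counts sign changes, in the manner of total positivity \cite{Karlin}.

\begin{lemma}\label{shape}
If $U$ is softening, $\tau$ is increasing and concave. If $U$ is stiffening, $\tau$ is decreasing and convex, and $|\tau'|\le1/|u(-\infty)|$.
\end{lemma}

\begin{proof}
Fix $x_*\in I$. Let $\ell$ be the tangent line to $\tau$ at $x_*$, and let $J=\{x\in I:\ell(x)>0\}$, an open interval containing $x_*$. Put $K=(\tau-\ell)p$. Then
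\begin{equation}
K'=Gp,\qquad G\equiv\ell u-\ell'+\mu-x,\qquad K(x_*)=G(x_*)=0.
\end{equation}
Since $u'=w^{-2}$,
\begin{equation}\label{G}
G''=2w^{-3}k,\qquad k\equiv\ell'w-\ell w',\qquad dk=-\ell\,dw',
\end{equation}
where the last identity is one of Stieltjes measures.

\emph{Stiffening case.} Here $k$ decreases on $J$, so $G''$ can change sign on $J$ only from $+$ to $-$. Thus $G'$ cannot be negative between two points of $J$ at which it is nonnegative. Moreover $\liminf K\ge0$ at both ends of $J$. Indeed $K>0$ at a zero of $\ell$ in $I$, and $K\to0$ at both ends of $I$.

Suppose that $K(y)<0$ for some $y\in J$. If $y>x_*$, the equation $K'=Gp$ yields points $y_1<x_*<y_2<y_3$ of $J$ with
\[
G(y_1)\le0,\qquad G(x_*)=0,\qquad G(y_2)<0,\qquad G(y_3)>0.
\]
If $y<x_*$, it yields points $y_1<y_2<x_*<y_3$ with
\[
G(y_1)<0,\qquad G(y_2)>0,\qquad G(x_*)=0,\qquad G(y_3)\ge0.
\]
In both cases the mean value theorem gives three successive points at which $G'\ge0$, $G'<0$ and $G'\ge0$, a contradiction. So $\tau\ge\ell$ on $J$, and trivially on $I\setminus J$. Since $x_*$ is arbitrary, $\tau$ is convex.

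If $b=\infty$, then $u$ grows at least linearly, so $\tau$ is bounded near $+\infty$ by \eqref{tail}. If $b<\infty$, then $\tau(b-)=0$ by \eqref{tail}. In either case the positive convex function $\tau$ is decreasing. Finally $\sup|\tau'|=\lim_{x\to-\infty}\tau(x)/|x|\le1/|u(-\infty)|$, again by \eqref{tail}.

\emph{Softening case.} Now $k$ increases on $J$. We first show that $\ell$ has no zero $y\in I$. If $y<x_*$, then $k(y)=\ell'w(y)>0$, so $G$ is convex on $J=(y,b)$. Since $K(y)>0=K(x_*)$, the function $G$ is negative somewhere in $(y,x_*)$, hence positive on $(x_*,b)$. This gives $K(b-)>0$, whereas $K\le\tau p\to0$. If $y>x_*$, then $k(y)<0$, so $G$ is concave on $J=(a,y)$. It is positive somewhere in $(x_*,y)$, hence negative on $(a,x_*)$. This gives $K(a+)>0$, which is impossible for the same reason.

Thus $J=I$, and $\limsup K\le0$ at both ends. The sign argument of the stiffening case now applies to $-K$ and $-G$, and shows that $\tau\le\ell$. So $\tau$ is concave. Being positive on $(a,\infty)$, it is increasing.
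\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}, (i)$\Rightarrow$(ii) and strictness]
Take $p=p_{F,T}$. By Lemma~\ref{shape}, $\tau$ is monotone and grows at most linearly. Applying \eqref{stein} to $f=x$, $U$, $(x-\mu)^2$ and $\tau$, we find
\[
\sigma^2=\E\tau,\qquad \Cov(X,U)=\E[\tau u]=\E\tau',\qquad \kappa_3=2\Cov(X,\tau)=2\E[\tau\tau'].
\]
Hence \eqref{Pi} becomes
\begin{equation}\label{production}
\Pi(p)=-\frac{\Cov(\tau,\tau')}{\sigma^2}
=\frac1{\sigma^2}\iint_{x<y}|\tau(x)-\tau(y)|\,|\tau'(x)-\tau'(y)|\,p(x)p(y)\,dx\,dy\ \ge0.
\end{equation}
The second equality holds because $\tau$ and $\tau'$ are monotone in opposite directions.

If $\tau'(x)\ne\tau'(y)$, then $\tau(x)\ne\tau(y)$ by monotonicity. So $\Pi(p)=0$ forces $\tau$ to be affine. In that case $K$, $G$ and $k$ vanish identically. Then $w$ is proportional to $\tau$, and $A$ is constant.
\end{proof}

Formula \eqref{production} describes the dissipation. The entropy grows at the mean rate of expansion $\E\tau'$. The logarithm of the standard deviation grows at the rate $\E[\tau\tau']/\E\tau$, which weights the expansion by the velocity. Standardized entropy is produced when the fastest parts of the distribution expand least.

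\section{Low temperatures}

Both converse statements rest on the following form of Laplace's method, which needs only three derivatives.

\begin{lemma}\label{cold}
Let $V\in C^3(I)$ and $V(x)-Fx\ge c|x|-C$. Suppose that $V''(m)>0$ and that, for every $\delta>0$, the infimum of $V(x)-Fx$ over $|x-m|\ge\delta$ exceeds its value at $m$. Then
\begin{equation}
H(p_{F,T})=\frac{A(m)^2}{12}\,T+o(T)\qquad(T\to0).
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=\sqrt T$ and $\gamma=V'''(m)w(m)^3$. Let $f$ be the density of the variable $y$ defined by $x=m+\epsilon w(m)y$. Then $f\propto\phi\,e^{\epsilon R}$, where $R\to-\gamma y^3/6$ pointwise. For a small fixed $\delta$, we have $|R|\le C|y|^3$ and $\epsilon|R|\le y^2/8$ on the window $|y|\le\delta/\epsilon$. By hypothesis, the complement of the window contributes $O(e^{-c'/T})$, with $c'>0$, to all the integrals below.

By dominated convergence the normalizing constant is $1+o(\epsilon)$. So on the window $f=\phi(1+\epsilon\zeta)$, with $\zeta\to-\gamma y^3/6$ and $|\zeta|\le C(1+|y|^3)e^{y^2/8}$. The function $(1+s)\ln(1+s)-s$ lies between $0$ and $s^2$ and is asymptotic to $s^2/2$ at zero. Dominated convergence therefore gives
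\[
D(f\Vert\phi)=\frac{\epsilon^2}{2}\,\frac{15\gamma^2}{36}+o(\epsilon^2).
\]
In the same way, $f$ has mean $\bar y=-\epsilon\gamma/2+o(\epsilon)$ and variance $v=1+o(\epsilon)$. Hence
\[
H(f)=D(f\Vert\phi)-\tfrac12(\bar y^2+v-1-\ln v)=\Big(\frac5{24}-\frac18\Big)\gamma^2\epsilon^2+o(\epsilon^2).\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{exact}]
Clearly (ii) implies (iii). For a steep convex potential, Lemma~\ref{cold} applies at every $m\in I$ with $F=V'(m)$. As $V'$ is increasing, (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{late}, (ii)$\Rightarrow$(i)]
For $F>0$, let $M(F)$ be the compact set of global minimizers of $V-Fx$. Its convex hull is the subdifferential at $F$ of the Legendre transform $V^*$. These hulls move to the right as $F$ increases, leave no gaps, and tend to $+\infty$. All but countably many are single points. By Sard's theorem for $V'$, we can choose $F_1\ge F_0$ with $M(F_1)=\{x_0\}$ and $V''(x_0)>0$. By (ii) and Lemma~\ref{cold},
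\begin{equation}\label{uniform}
\sup_{F\ge F_1}H(p_{F,T})=H(p_{F_1,T})\longrightarrow0\qquad(T\to0).
\end{equation}

We claim that $M(F)$ is an interval for every $F>F_1$. If not, pick $\xi$ in its convex hull with $\xi\notin M(F)$. For fixed $0<F'<F<F''$ and small $T$, the mean of $p_{F',T}$ is below $\xi$ and that of $p_{F'',T}$ is above it. So there are forces $F_T\to F$ for which $p_{F_T,T}$ has mean $\xi$. Along a subsequence these laws converge, with their moments, to a law on $M(F)$ with mean $\xi$. The limit is not a point mass, because $\xi\notin M(F)$. The standardized laws thus converge to a compactly supported law. But by \eqref{uniform} and Pinsker's inequality they converge to $\phi$. This proves the claim.

It follows that every $x>x_0$ belongs to $M(F)$ for some $F>F_1$, necessarily $F=V'(x)$. Hence $V$ is convex on $[x_0,\infty)$. If $V''(x)>0$, then $x$ is isolated in the interval $M(V'(x))$, so it is the only minimizer and Lemma~\ref{cold} applies. By (ii), $A$ is decreasing on $\{x\ge x_0:V''(x)>0\}$. In particular $|w'|\le A(x_0)/2$ on this set. So $w$ cannot diverge at a finite point, and $V''$ has no first zero to the right of $x_0$.
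\end{proof}

\section{Large forces}

To finish Theorem~\ref{late}, we compare $V$ with a potential that satisfies Theorem~\ref{exact}. The lower bound contained in \eqref{production} will outweigh the difference.

\begin{proof}[Proof of Theorem~\ref{late}, (i)$\Rightarrow$(ii)]
Translate so that $x_0=0$. Continue $w$ to the left of $0$ along its tangent line, for as long as it stays positive. This defines a steep convex potential $\tilde V$ of decreasing anharmonicity, equal to $V$ on $[0,\infty)$. Let $f=e^{(Fx-V)/T}$ and $\tilde f=e^{(Fx-\tilde V)/T}$. Write $p$ and $\tilde p$ for their normalizations, and $Z=\int\tilde f$.

Below, $T\le1$ and $F$ is large, so that $\lambda=F/T\ge\max(F,1/T)$. All constants, and all lower bounds required of $F$, are independent of $T$. We write $O(\eta)$ for a quantity bounded by $\lambda^Ce^{C/T}/Z$ for some $C$.

\emph{Step 1: comparison.} Integrating over $[L+1,L+2]$ shows that, for each fixed $L>0$,
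\begin{equation}\label{Z}
Z\ge e^{L\lambda}\qquad\text{for $F$ large enough.}
\end{equation}
In particular $O(\eta)$ is smaller than any power of $1/\lambda$. Outside the interval $[0,CF^{1/(\alpha-1)}]$, both $f$ and $\tilde f$ are at most $e^{C/T-|x|}$. Consequently $\int|x|^3\tilde p\le\lambda^C$ and $0\le\ln Z\le\lambda^C$, and
\begin{equation}\label{left}
\int_{-\infty}^0(1+|x|)^3\big(f+\tilde f+|f\ln f|+|\tilde f\ln\tilde f|\big)\,dx\le e^{C/T}.
\end{equation}

Let $m\ge1$ be the mode of $\tilde p$, so that $V'(m)=F$. Since $(1/w)'=-w'V''$ and $|w'|\le A(0)/2$, we have $V''\le CF^2$ on $[0,m]$. Hence $\tilde p\ge c\,\tilde p(m)$ on $[m-1/\lambda,m]$, which gives $\sup\tilde p\le C\lambda$. It follows that $\tilde\sigma\ge c/\lambda$. The inequality $|s\ln s|\le s\ln^+s+s|x|+e^{-|x|}$ then also gives $\int(1+|x|)|\tilde p\ln\tilde p|\le\lambda^C$.

By \eqref{Pi}, $\Pi(p)$ is a rational function of the integrals $\int x^jf/Z$ for $0\le j\le3$ and $\int x^j(f/Z)\ln(f/Z)$ for $j=0,1$. Its only denominators are powers of the total mass and of the variance. By \eqref{left}, replacing $f$ with $\tilde f$ changes each integral by $O(\eta)$. The polynomial bounds above therefore yield
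\begin{equation}\label{compare}
\Pi(p)=\Pi(\tilde p)+O(\eta).
\end{equation}

\emph{Step 2: $w$ is not affine on $(0,\infty)$.} Choose an interval $B=[3d,d']$, with $d>0$, on which $w$ is not affine. The functions $1,x,V',xV'$ are linearly independent on $B$. Otherwise $(\ell V')''=0$ for some nonzero affine $\ell$, and the computation \eqref{G} would make $w$ proportional to $\ell$.

Let $\tau$ be the velocity field of $\tilde p$, let $\delta$ be the oscillation of $\tau'$ on $B$, and let $\ell$ be the tangent to $\tau$ at $3d$. The equation $T\tau'=(V'-F)\tau+T(\tilde\mu-x)$ gives
\[
\big|\ell V'-F\ell-T\ell'+T(\tilde\mu-x)\big|\le CF\delta\qquad\text{on }B.
\]
By linear independence, the coefficients of $xV'$ and of $x$ on the left are both $O(F\delta)$. That is, $|\ell'|\le CF\delta$ and $|F\ell'+T|\le CF\delta$. Hence $\delta\ge cT/F^2\ge c/\lambda^2$.

By Lemma~\ref{shape}, $\tau'$ has constant sign and $|\tau'|$ is decreasing. For $x\in[d,2d]$ and $y\ge d'$ we thus have $|\tau'(x)-\tau'(y)|\ge\delta$ and $|\tau(x)-\tau(y)|\ge d\delta$. Under $\tilde p$, the interval $[d,2d]$ has mass at least $e^{\lambda d-C/T}/Z$. By \eqref{Z}, the half-line $[d',\infty)$ has mass at least $1/2$. From \eqref{production} and \eqref{compare} we obtain
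\[
Z\,\Pi(p)\ge\lambda^{-C}e^{\lambda d-C/T}-\lambda^Ce^{C/T}.
\]
Since $1/T=\lambda/F$ and $\lambda\ge F$, this is positive for all large $F$, uniformly in $T\le1$.

\emph{Step 3: $w$ is affine on $(0,\infty)$.} Its slope cannot be negative, and a positive slope would make $V'$ bounded. So $w$ is constant and $\tilde p$ is Gaussian, with mean $\tilde\mu=m\ge1$. If $V=\tilde V$, then $H=0$ and we are done. Otherwise put $h=(\tilde V-V)/T$, which vanishes for $x\ge0$. Then $p\propto\tilde p\,e^h$, and \eqref{Pi} reads
\[
\Pi(p)=(\mu-\tilde\mu)\frac{\sigma^2}{\tilde\sigma^2}-\Cov\big(X,h(X)\big)+\frac{\kappa_3}2\Big(\frac1{\tilde\sigma^2}-\frac1{\sigma^2}\Big).
\]
By Step 1, each of $\int\tilde p\,e^h-1$, $\mu-\tilde\mu$, $\sigma^2-\tilde\sigma^2$ and $\kappa_3$ is $O(\eta)$. So is $\int(1+|x|)|h|e^h\tilde p$, by \eqref{left} and the bound $|h|\le|\ln f|+C\lambda(1+x^2)$. Therefore
\[
\Pi(p)=\int_{-\infty}^0(\tilde\mu-x)\big(he^h-e^h+1\big)\,\tilde p\,dx+O(\eta)^2.
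\]
The integrand is nonnegative. Restricting it to a fixed compact interval on which $|V-\tilde V|\ge c>0$ shows that the integral is at least $e^{-C\lambda}/Z$. By \eqref{Z} with $L$ large, this exceeds the error $\lambda^Ce^{C/T}/Z^2$.
\end{proof}

\section{Independent sums}

Let $\mathcal C$ be the class of probability densities $e^{-U}$ on $\R$ such that $U\in C^2$ and $U''$ is nonnegative, increasing and bounded. We need one auxiliary fact about it. The proof carries the change of variables of Ball, Barthe and Naor \cite{BBN} to third order.

\begin{lemma}\label{conv}
The class $\mathcal C$ is closed under convolution.
\end{lemma}

\begin{proof}
Let $e^{-W}=e^{-U_1}*e^{-U_2}$ and fix $z$. Below, $U_1$ and its derivatives are evaluated at $x$, and $U_2$ and its derivatives at $z-x$. Put $\pi(x)=e^{W(z)-U_1-U_2}$, a log-concave probability density. Then $W'=\E_\pi U_2'$ and $W''=\E_\pi U_2''-\Var_\pi U_2'\le\sup U_2''$. Also $W''\ge0$, since convolution preserves log-concavity. It remains to show that $W''$ is increasing. This property passes to uniform limits of $W$. After mollifying the $U_i$, we may thus assume that they are smooth, with bounded derivatives of all orders $\ge2$.

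Define $v$ by $\pi v=\int_{-\infty}^x(U_2'-W')\pi$. For each constant $s$, the function $\pi(v-s)$ vanishes at $\pm\infty$, and
\[
[\pi(v-s)]'=\big[sU_1'+(1-s)U_2'-W'\big]\pi.
\]
The bracket on the right is decreasing in $x$ for $s=0$ and increasing for $s=1$. Hence $0\le v\le1$. For $0<s<1$ the bracket is convex, so it cannot take the signs $-,+,-$ in this order. This rules out $v(x)<s<v(y)$ with $x<y$. So $v'\le0$.

Differentiating the definition of $v$ gives
\[
v'=vU_1'+(1-v)U_2'-W',\qquad(\pi v')'=\big[vU_1''-(1-v)U_2''\big]\pi.
\]
Thus $\pi v'$ vanishes at $\pm\infty$, and $|v'(x)|\le C\min(\int_{-\infty}^x\pi,\int_x^\infty\pi)/\pi(x)$. This is bounded, because $\pi$ is log-concave.

For small $\epsilon$ we may therefore substitute $x\mapsto x+\epsilon v(x)$ in the integral that defines $e^{-W(z+\epsilon)}$. The first-order term in the exponent is the constant $-\epsilon W'(z)$, so
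\[
e^{W(z)-W(z+\epsilon)}=e^{-\epsilon W'(z)}\,\E_\pi\exp\Big(-\frac{\epsilon^2}2a_2-\frac{\epsilon^3}6a_3+O(\epsilon^4)\Big).
\]
The remainder is uniform in $x$, and the coefficients
\[
a_2=v^2U_1''+(1-v)^2U_2''+v'^2,\qquad a_3=v^3U_1'''+(1-v)^3U_2'''-2v'^3
\]
are bounded. Hence $W'''(z)=\E_\pi a_3\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sums}]
Stiffening potentials admit all tilts $\lambda\ge0$, and tilting commutes with convolution. So $\mathcal K$ is invariant under the flow.

\emph{Step 1: reduction to bounded curvature.} Let $U$ be stiffening on $(-\infty,b)$ and take $y<b$. Keep its width on $(-\infty,y]$, and continue it to $\R$ as a decreasing convex $C^1$ function with a positive limit. The resulting potential $U^y$ is stiffening, has bounded second derivative, and equals $U$ on $(-\infty,y]$. By convexity,
\[
\int_y^\infty e^{\lambda x-U^y(x)}dx\le\frac{e^{\lambda y-U(y)}}{U'(y)-\lambda}\longrightarrow0\qquad(y\to b).
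\]
So each tilt of $e^{-U^y}$ converges in $L^1$ to the corresponding tilt of $e^{-U}$, and the same holds for convolutions. When log-concave densities converge weakly to a density, they converge almost everywhere and admit a common bound $Ce^{-c|x|}$ \cite{CS}. Hence $H$ converges as well. It therefore suffices to prove $\Pi(p)\ge0$ for $p=p_1*\dots*p_n$, where each $p_i=e^{-U_i}$ is stiffening and belongs to $\mathcal C$.

\emph{Step 2: a linear inequality.} Let $X_i$ be independent with densities $p_i$, translated to have mean zero. Write $\sigma_i^2$ and $\tau_i$ for their variances and velocity fields, and put $Y=\sum X_i$ and $\sigma^2=\sum\sigma_i^2$. Define
\[
r_i=\frac{\E X_i^3}{2\sigma_i^2}=\frac{\E[X_i\tau_i]}{\sigma_i^2}=\frac{\E[\tau_i\tau_i']}{\E\tau_i},\qquad r=\frac{\E Y^3}{2\sigma^2}=\sum_i\frac{\sigma_i^2}{\sigma^2}\,r_i.
\]
By Lemma~\ref{shape},
\begin{equation}\label{ri}
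-1/|U_i'(-\infty)|\le r_i\le0.
\end{equation}
By Lemma~\ref{conv}, the function $u=-p'/p$ is convex and Lipschitz. Since $\E u(Y)=0$ and $\E[Yu(Y)]=1$, equations \eqref{Pi} and \eqref{stein} give $\Pi(p)=\int u\,d\beta$, where $\beta$ is the signed measure defined by
\[
\int f\,d\beta=\E\Big[\Big(\sum_i\tau_i(X_i)-\sigma^2-rY\Big)f(Y)\Big].
\]
We will show that $\beta=\omega''$ in the sense of distributions, for a finite positive measure $\omega$ with exponential tails. Then $\int f\,d\beta=\int f''d\omega\ge0$ for every mollification $f$ of $u$, and the theorem follows.

\emph{Step 3: one summand.} The function $\rho_i=\tau_i-\sigma_i^2-r_ix$ is convex, and is orthogonal to $1$ and $x$ in $L^2(p_i)$. Put
\[
N_i(y)=\E[\rho_i(X_i)(X_i-y)_+]=\E[\rho_i(X_i)(y-X_i)_+].
\]
Then $N_i''=\rho_ip_i$, and $N_i$ decays exponentially at both ends. Moreover $N_i\ge0$. Indeed, if $\rho_i\ne0$, orthogonality forces two sign changes, so $\rho_i$ is nonpositive on a bounded interval and nonnegative outside it. Subtracting from $(x-y)_+$ its chord over that interval leaves the expectation unchanged, and produces a function with the same sign pattern as $\rho_i$.

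For imaginary $z$, denote by a hat the transform $\hat f(z)=\int e^{zx}f(x)\,dx$, and likewise for measures. Let $\theta_i=\E[\tau_i(X_i)e^{zX_i}]$. By \eqref{stein}, $\E[X_ie^{zX_i}]=z\theta_i$. So the identity $N_i''=\rho_ip_i$ becomes
\begin{equation}\label{theta}
(1-r_iz)\,\theta_i=\sigma_i^2\hat p_i+z^2\hat N_i.
\end{equation}

\emph{Step 4: the sum.} By independence,
\[
\hat\beta=\sum_i\big[(1-rz)\theta_i-\sigma_i^2\hat p_i\big]\prod_{j\ne i}\hat p_j.
\]
Inserting \eqref{theta} and using $\sum_i\sigma_i^2(r_i-r)=0$, we obtain $\hat\beta=z^2\hat\omega$ with
\begin{equation}\label{omega}
\hat\omega=\sum_i\frac{\sigma_i^2(r_i-r)^2\,\hat p}{(1-r_iz)(1-rz)}+\sum_i\hat N_i\,\frac{1-rz}{1-r_iz}\prod_{j\ne i}\hat p_j.
\end{equation}
For real $s$, the function $(1-sz)^{-1}$ is the transform of $s$ times a standard exponential variable. So the first sum is the transform of a positive measure. Consider the $i$-th term of the second sum.

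If $|r_i|\ge|r|$, write $r=\vartheta r_i$ with $\vartheta\in[0,1]$. Then
\[
\frac{1-rz}{1-r_iz}=\vartheta+\frac{1-\vartheta}{1-r_iz}
\]
is the transform of a probability measure.

If $|r_i|<|r|$, there is $j\ne i$ with $|r_j|\ge|r|$, because $r$ is an average of the $r_j$. Then $(1-rz)\hat p_j$ is the transform of
\[
p_j+rp_j'=(1+|r|\,U_j')\,p_j,
\]
which is nonnegative by \eqref{ri}.

In both cases the term is a product of transforms of positive measures with exponential tails. Hence $\omega$ is such a measure.
\end{proof}

Among the potentials of Theorem~\ref{exact}, the stiffening ones are exactly those whose $H$-theorem survives the addition of an independent Gaussian. Indeed, a softening potential that is not quadratic has $a>-\infty$, so its variance tends to zero as $\lambda\to-\infty$. After a Gaussian is added, $H\to0$ in that limit, while $H>0$ at each finite $\lambda$. Thus $H$ must increase somewhere on the orbit.

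\section{Applications}

\subsection{Driven Brownian particle}

The density $p_{F,T}$ is the equilibrium state of an overdamped particle in the potential $V$, pulled by a constant force $F$. For explicit potentials, the condition of Theorem~\ref{late} usually holds automatically.

\begin{corollary}\label{hardy}
Let $V$ satisfy the smoothness and growth assumptions of Theorem~\ref{late}. Suppose that for large $x$ it is built from $x$ and real constants by finitely many arithmetic operations, exponentials and logarithms. Then there is $F_0$ such that $H(p_{F,T})$ is decreasing in $F\ge F_0$ for all $T\le1$.
\end{corollary}

\begin{proof}
Such functions are closed under differentiation, and each of them is eventually monotone and of constant sign \cite{Hardy}. Superlinear growth thus gives $V''>0$ eventually, and $w'$ tends monotonically to a limit in $[-\infty,\infty]$. The limit is not negative, since $w>0$. It is not positive, since $V'$ is unbounded. So $|w'|$ eventually decreases to zero.
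\end{proof}

This covers every confining polynomial, including the Mexican hat $x^4-x^2$. For these potentials it proves the eventual increase of entropy announced in \cite{Smerlak}.

Our results also account for a puzzling observation in that paper. For the prior $\exp(-x^2/2-\epsilon x^4)$, the entropy starts to increase later when $\epsilon$ is smaller. Rescaling $x$ by $\sqrt\epsilon$ gives the potential $x^2/2+x^4$ at temperature $T=\epsilon$ and force $F=\lambda\sqrt\epsilon$. Its anharmonicity $24|x|(1+12x^2)^{-3/2}$ is strictly increasing on $[0,24^{-1/2}]$. By Lemma~\ref{cold}, the final monotone phase cannot begin before $\lambda=(7/6-o(1))(24\epsilon)^{-1/2}$ as $\epsilon\to0$. By Corollary~\ref{hardy}, it has begun by $\lambda=F_0\,\epsilon^{-1/2}$. The delay is therefore of order exactly $\epsilon^{-1/2}$.

\subsection{Natural selection}

Consider an infinite population in which fitness is a sum of independent contributions from finitely many loci, each with a stiffening potential. The loci may have different scales and shapes, for instance Gaussian, log-gamma, or reflected gamma of shape larger than one. The fitness density then lies in $\mathcal K$. We allow three operations:
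\begin{itemize}
\item \emph{selection} for a time $t\ge0$, which multiplies the density by $e^{tx}$ and normalizes it;
\item \emph{mutation}, which adds an independent Gaussian of any mean and variance;
\item \emph{random mating} in the infinitesimal model \cite{BEV}, which replaces $X$ by the average of two independent copies of $X$, plus an independent Gaussian.
\end{itemize}

\begin{corollary}
Let $p_0\in\mathcal K$. Along any succession of these operations, the entropy of the standardized fitness distribution never decreases. The same is true in continuous time for the replicator--mutator equation \cite{TLK}
\begin{equation}\label{RM}
\partial_tp_t=(x-\mu_t)p_t+\nu\,\partial_x^2p_t,\qquad\nu\ge0.
\end{equation}
\end{corollary}

\begin{proof}
All three operations preserve $\mathcal K$. Selection decreases $H$ by Theorem~\ref{sums}. For independent $X$ and $Y$, the entropy power inequality \cite{Stam} states that $e^{2S(X+Y)}\ge e^{2S(X)}+e^{2S(Y)}$. Since $e^{-2H}=e^{2S}/(2\pi e\sigma^2)$ and variances add, it implies $H(X+Y)\le\max(H(X),H(Y))$. So mutation and mating decrease $H$ as well. Finally, the solution of \eqref{RM} is explicit \cite{AC}: one obtains $p_{t+s}$ from $p_t$ by selection for a time $s$, followed by convolution with a Gaussian of mean $\nu s^2$ and variance $2\nu s$.
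\end{proof}

The Lyapunov function is the same for all these populations. It involves neither the number of loci, nor the mutation rate, nor a system-dependent final state.

\section{Conclusion}

The standardized flow of minimum relative entropy distributions is not dissipative in general, since it has periodic orbits and orbits that leave the Gaussian and return to it. For steep convex potentials, entropy is a Lyapunov function at all temperatures exactly when the anharmonicity decreases, and its production is given by \eqref{production}. For the confining potentials of Theorem~\ref{late}, the same criterion at infinity decides whether this holds at large forces, uniformly in $T\le1$. For stiffening potentials the law persists under addition of loci, Gaussian mutation and mating.

Our converse statements use arbitrarily low temperatures, and we have not characterized monotonicity at a single temperature. Non-Gaussian mutation kernels and vector-valued constraints also remain open.

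\begin{thebibliography}{99}
\bibitem{Jaynes} E.~T. Jaynes, Phys. Rev. \textbf{106}, 620 (1957).
\bibitem{Fisher} R.~A. Fisher, \emph{The Genetical Theory of Natural Selection} (Clarendon Press, 1930).
\bibitem{Smerlak} M.~Smerlak, \emph{Minimum relative entropy distributions with a large mean are Gaussian}, arXiv:1605.08259.
\bibitem{FY} P.~D. Feigin and E.~Yashchin, Z. Wahrsch. Verw. Gebiete \textbf{65}, 35 (1983).
\bibitem{BKR93} A.~A. Balkema, C.~Kl\"uppelberg and S.~I. Resnick, Proc. London Math. Soc. \textbf{66}, 568 (1993).
\bibitem{BKR99} A.~A. Balkema, C.~Kl\"uppelberg and S.~I. Resnick, Bernoulli \textbf{5}, 951 (1999).
\bibitem{BKR03} A.~A. Balkema, C.~Kl\"uppelberg and S.~I. Resnick, Stoch. Proc. Appl. \textbf{107}, 83 (2003).
\bibitem{SY} M.~Smerlak and A.~Youssef, \emph{Limiting fitness distributions in evolutionary dynamics}, arXiv:1511.00296.
\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe and A.~Naor, J. Amer. Math. Soc. \textbf{17}, 975 (2004).
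\bibitem{EMN} R.~S. Ellis, J.~L. Monroe and C.~M. Newman, Commun. Math. Phys. \textbf{46}, 167 (1976).
\bibitem{EN} R.~S. Ellis and C.~M. Newman, Trans. Amer. Math. Soc. \textbf{237}, 83 (1978).
\bibitem{BNZ} M.~Bartczak, P.~Nayar and S.~Zwara, IEEE Trans. Inform. Theory \textbf{67}, 7740 (2021).
\bibitem{CST} G.~Chasapis, S.~Singh and T.~Tkocz, \emph{Entropies of sums of independent gamma random variables}, arXiv:2201.08284.
\bibitem{Iwasa} Y.~Iwasa, J. Theor. Biol. \textbf{135}, 265 (1988).
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming} (SIAM, 1994).
\bibitem{Stein} C.~Stein, \emph{Approximate Computation of Expectations} (Institute of Mathematical Statistics, 1986).
\bibitem{Saumard} A.~Saumard, Bernoulli \textbf{25}, 3978 (2019).
\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, Vol.~I (Stanford University Press, 1968).
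\bibitem{BBN} K.~Ball, F.~Barthe and A.~Naor, Duke Math. J. \textbf{119}, 41 (2003).
\bibitem{CS} M.~Cule and R.~Samworth, Electron. J. Stat. \textbf{4}, 254 (2010).
\bibitem{Hardy} G.~H. Hardy, \emph{Orders of Infinity} (Cambridge University Press, 1910).
\bibitem{BEV} N.~H. Barton, A.~M. Etheridge and A.~V\'eber, Theor. Popul. Biol. \textbf{118}, 50 (2017).
\bibitem{TLK} L.~S. Tsimring, H.~Levine and D.~A. Kessler, Phys. Rev. Lett. \textbf{76}, 4440 (1996).
\bibitem{Stam} A.~J. Stam, Inform. Control \textbf{2}, 101 (1959).
\bibitem{AC} M.~Alfaro and R.~Carles, SIAM J. Appl. Math. \textbf{74}, 1919 (2014).
\end{thebibliography}

\end{document}
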